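# The Sharp Tail Threshold for Normal Approximation of Strongly Stabilizing Poisson Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functionals of a unit-intensity Poisson process on a $d$-dimensional cube of volume $s$, with no representation as a sum of scores. We assume variance of order $s$, add-one costs bounded in $L^p$ for some $4<p<\infty$, and a radius of strong stabilization with tail $O(r^{-\alpha})$. These assumptions imply a Kolmogorov bound of order $s^{-1/2}$ if and only if
$$\alpha>d\,\frac{p-2}{2p-5}.$$
Below this threshold we determine the worst-case rate up to constants, except for a logarithmic factor at $\alpha=d/2$. The lower bounds come from functionals, depending on $s$, that round a sum along a dyadic tree. The upper bounds come from removing the interactions between distant cubes one pair at a time.

## 1. Introduction

Let $\mathcal P_s$ be a Poisson process of unit intensity on $\mathbb X_s=[0,s^{1/d})^d$, where $d\ge1$. Let $N$ be standard normal and let $d_K$ be the Kolmogorov distance. For a functional $F=F(\mathcal P_s)$ we study
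$$\Delta(F):=d_K\Big(\frac{F-\mathbb EF}{\sqrt{\operatorname{Var}F}},N\Big).$$

Strong stabilization, which goes back to Kesten and Lee [KL] and Penrose and Yukich [PY], requires the effect of inserting a point $x$ to be determined within a random distance $R_x$. Shi, Balasubramanian and Polonik [SBP, Corollaries 3.1 and 3.2] obtain from it the presumably optimal bound $\Delta(F)\le Cs^{-1/2}$. In the present setting they assume variance of order $s$, add-one costs with $p>4$ moments, and a stretched exponential tail for $R_x$. The number of points already shows that this rate cannot be improved. The room for improvement is in the hypotheses.

Polynomial tails arise naturally. In critical site percolation on the triangular lattice, the effect of one site on the number of clusters is governed by a four-arm event, whose exponent $5/4$ is smaller than the dimension [SW]. This suggests the following question: *How heavy may the tail of $R_x$ be before the rate $s^{-1/2}$ is lost, and what rate replaces it?*

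We answer this for $\mathbb P(R_x>r)=O(r^{-\alpha})$, keeping the moment and variance assumptions above.

- Theorem 3.1 constructs functionals that violate the rate $s^{-1/2}$ for every $\alpha\le\alpha_c:=d(p-2)/(2p-5)$.
- Theorem 3.2 proves the rate $s^{-1/2}$ for every $\alpha>\alpha_c$. Since $\alpha_c<2d/3$, the ball of stabilization need not have bounded expected volume. The theorem also shows that our examples are the worst possible, up to logarithms when $\alpha\in\{d/2,\alpha_c\}$ and up to constants otherwise.
- Corollary 4.1 locates the threshold for bounded add-one costs at $d/2$. Proposition 4.1 shows that the condition $\alpha>\alpha_c$ is insufficient if the tail bound is imposed only on the flexible add-one cost of [SBP].

**Organization.** Section 2 fixes notation and assumptions. Section 3 states the main results and compares them with earlier work. Section 4 treats bounded and flexible add-one costs. Sections 5 and 6 contain the proofs.

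## 2. Preliminaries

### 2.1. Point Process Basics

Let $\mathbf N(B)$ be the set of finite counting measures on $B$. A functional is a Borel map $F:\mathbf N(\mathbb X_s)\to\mathbb R$ with $\mathbb EF(\mathcal P_s)^2<\infty$. Put
$$D_xF(\mu)=F(\mu+\delta_x)-F(\mu),\qquad D_xF^y(\mu)=D_xF(\mu+\delta_y).$$
An omitted argument is $\mathcal P_s$. After scaling, this is the setting of [SBP] with intensity $s$ on the unit cube.

We use the Mecke formula and the Poincaré inequality $\operatorname{Var}F\le\int\mathbb E(D_xF)^2dx$; see [LP]. We also use three classical inequalities, valid for $1<q<\infty$.

- *Burkholder* [Bu]: $\|\sum X_i\|_q\le C_q\|(\sum X_i^2)^{1/2}\|_q$ for martingale differences $X_i$.
- *Stein* [St]: $\|(\sum\mathbb E[X_i|\mathcal F_i]^2)^{1/2}\|_q\le C_q\|(\sum X_i^2)^{1/2}\|_q$ for any $X_i$ and any filtration $(\mathcal F_i)$.
- *Rosenthal* [Ro]: $\|\sum X_i\|_q\le C_q\big(\sum\mathbb EX_i+(\sum\mathbb EX_i^q)^{1/q}\big)$ for independent $X_i\ge0$.

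### 2.2. Stabilization

Let $B_x(r)$ be the closed Euclidean ball of radius $r$ around $x$.

**Definition 2.1 (Strong Stabilization).** A finite random variable $R_x$ is a radius of stabilization for $F$ at $x$ if, with probability one,
$$D_xF(\mathcal P_s|_{B_x(R_x)}+\nu)=D_xF(\mathcal P_s|_{B_x(R_x)})\quad\text{for all }\nu\in\mathbf N(\mathbb X_s\setminus B_x(R_x)).$$

Call $(x,\mu)$ *$r$-stable* if $D_xF(\mu')=D_xF(\mu)$ whenever $\mu'$ agrees with $\mu$ on $B_x(r)$. On $\{R_x\le r\}$, the pair $(x,\mathcal P_s)$ is almost surely $r$-stable. Sets defined by quantifying over configurations in this way are analytic or coanalytic, hence measurable after completion.

### 2.3. Assumptions

Fix $\alpha>0$, $4<p<\infty$ and $H\ge1$.

**Assumption 2.1 (Polynomial Tail).** Every $x\in\mathbb X_s$ has a radius of stabilization with $\mathbb P(R_x>r)\le Hr^{-\alpha}$ for $r\ge1$.

**Assumption 2.2 (Moments).** $\|D_xF\|_p\le H$ and $\|D_xF^y\|_p\le H$ for all $x,y\in\mathbb X_s$.

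**Assumption 2.3 (Variance).** $\operatorname{Var}F\ge s/H$.

Let $\mathcal C_s(\alpha,p,H)$ be the class of functionals satisfying all three. Apart from the tail, these are the hypotheses of [SBP, Corollary 3.2] with their set $\mathbb K$ equal to the whole space. Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d,\alpha,p,H$.

## 3. Main Results

Define
$$\beta:=\alpha\Big(1-\frac1p\Big)+\Big(\alpha-\frac d2\Big)_+\Big(1-\frac4p\Big),\qquad \alpha_c:=d\,\frac{p-2}{2p-5}\in\Big(\frac d2,\frac{2d}3\Big).$$
The exponent $\beta$ increases strictly with $\alpha$ and equals $d/2$ at $\alpha=\alpha_c$.

**Theorem 3.1 (Lower Bound).** *Let $4<p<\infty$ and $0<\alpha\le\alpha_c$. There are $H_0,s_0,c>0$, depending only on $d,\alpha,p$, such that for every $s\ge s_0$ some $F\in\mathcal C_s(\alpha,p,H_0)$ satisfies*
$$\Delta(F)\ge c\begin{cases}s^{-\beta/d},&\alpha<\alpha_c,\ \alpha\ne d/2,\\ s^{-\beta/d}(\log s)^{-(1-4/p)},&\alpha=d/2,\\ s^{-1/2}(\log s)^{1-3/p},&\alpha=\alpha_c.\end{cases}$$

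**Theorem 3.2 (Upper Bound).** *Let $4<p<\infty$, $\alpha>0$ and $H\ge1$. For all $s\ge2$ and $F\in\mathcal C_s(\alpha,p,H)$,*
$$\Delta(F)\le C\begin{cases}s^{-\beta/d},&\alpha<\alpha_c,\\ s^{-1/2}\log s,&\alpha=\alpha_c,\\ s^{-1/2},&\alpha>\alpha_c.\end{cases}$$
*The condition on $D_xF^y$ in Assumption 2.2 is not needed.*

The functional $\mathcal P_s(\mathbb X_s)$ belongs to every class and has atoms of order $s^{-1/2}$. The two theorems therefore give the following.

**Corollary 3.1.** *Let $4<p<\infty$ and $\alpha>0$, and let $H$ be sufficiently large. The supremum of $\Delta(F)$ over $\mathcal C_s(\alpha,p,H)$ is $O(s^{-1/2})$ if and only if $\alpha>\alpha_c$. If $\alpha\notin\{d/2,\alpha_c\}$, then as $s\to\infty$,*
$$\sup_{F\in\mathcal C_s(\alpha,p,H)}\Delta(F)\asymp s^{-\min\{\beta/d,\,1/2\}}.$$

**Remark 3.1.**

(i) The change of slope at $d/2$ can be read from the example. In a cube of side $r$, about $r^{d-\alpha}$ locations may act at distance $r$. For $\alpha<d/2$ this exceeds the fluctuation $r^{d/2}$ of a sum over the cube, so $F$ can depend nonlinearly on such a sum. For $\alpha>d/2$ the example uses a sparser sum, with weights as large as the moment condition allows.

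(ii) As in [SBP], functionals may depend on $s$ and need not be translation invariant. Our examples use both freedoms. We do not treat binomial input or variances of smaller order, and we do not determine the power of the logarithm at $\alpha\in\{d/2,\alpha_c\}$.

**Comparison to related works.** The second-order Poincaré inequality of Last, Peccati and Schulte [LPS, Proposition 1.3] allows polynomial tails. Even with the bound $\mathbb P(D_xD_yF\ne0)\le C|x-y|^{-2\alpha}$, which uses the radii at both points, it requires $\alpha>2dp/(p-4)$. Inserting that bound into the sharpened inequality of Trauthwein and Yukich [TY, Theorem 2.1] gives the same condition. For $p=5$ this is $\alpha>10d$, whereas $\alpha_c=3d/5$. Trauthwein [T] weakens the moment assumptions in such inequalities. The criteria of [LSY] and [TY, Theorem 2.7] concern sums of scores.

Lachièze-Rey, Peccati and Yang [LPY], building on Chatterjee and Sen [CS], allow arbitrary tails through a comparison of two scales. For bounded costs, inserting a tail $r^{-\alpha}$ into [LPY, Corollary 1.3] gives $s^{-\alpha/(2\alpha+2d)}$, which never reaches $s^{-1/2}$. Their Remark 1.7 poses the problem of assessing the quality of such bounds. Corollary 3.1 does this for the classes considered here.

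The closest lower bound is due to Jirak [J], who finds the sharp dependence exponent for partial sums of stationary sequences. He perturbs a random walk by a nonlinear function of long averages, and our example produces skewness by the same mechanism. His perturbation gives every input a small long-range effect. Assumption 2.1 requires that effect to be exactly zero at most points, whatever happens far away. Our rounding construction achieves this.

The upper bound uses several familiar ideas. Multiscale decompositions for normal approximation appear in [F] and [J], and smoothing by conditioning appears in [GH]. Our list of pairs of cubes is a well-separated pair decomposition [CK]. Lemma 5.5 is an analogue of moment bounds in critical percolation [Ng].

## 4. Applications

### 4.1. Bounded Add-One Costs

Define $\mathcal C_s(\alpha,\infty,H)$ by using essential suprema in Assumption 2.2.

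**Corollary 4.1.** *If $\alpha>d/2$, then $\Delta(F)\le Cs^{-1/2}$ on $\mathcal C_s(\alpha,\infty,H)$. If $\alpha<d/2$ and $H$ and $s$ are sufficiently large, then for every $\eta>0$,*
$$c\,s^{-\alpha/d}\le\sup_{F\in\mathcal C_s(\alpha,\infty,H)}\Delta(F)\le C_\eta\,s^{-\alpha/d+\eta}.$$

### 4.2. The Flexible Add-One Cost

The flexible add-one cost of [SBP] is $D_xF(A):=D_xF(\mathcal P_s|_A)$. Assumption 2.1 implies
$$\mathbb P\big(D_xF\ne D_xF(B_x(r))\big)\le Hr^{-\alpha},\qquad x\in\mathbb X_s,\ r\ge1.\tag{4.1}$$
Since $dp/(2p-6)>\alpha_c$, the next result shows that (4.1) cannot replace Assumption 2.1 in Theorem 3.2.

**Proposition 4.1.** *Let $4<p<\infty$ and $0<\alpha<dp/(2p-6)$. For some $H$, the quantity $\sqrt s\,\Delta(F)$ is unbounded over all $s$ and all $F$ satisfying (4.1) and Assumptions 2.2 and 2.3.*

## 5. Proofs for Section 3

Notation introduced in a subsection is local to it.

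### 5.1. Proof of Theorem 3.1

Throughout, $s$ is large. Choose the integer $L$ with $2^L\le s^{1/d}/2<2^{L+1}$ and put $\mathbb X'=[0,2^L)^d$. A *cube of level $j$* is a dyadic subcube of $\mathbb X'$ of side $2^j$. Cubes of level $0$ are *cells*.

**Parameters.** Let $\mathcal L=\{L\}$ if $\alpha<\alpha_c$, and $\mathcal L=[3L/4,L]\cap\mathbb Z$ if $\alpha=\alpha_c$. Put $\lambda=|\mathcal L|^{-1/p}$ and $a=\min\{\alpha,(\alpha+d/2)/2\}$. For $k\in\mathcal L$ and $0\le j\le k$, set
$$\vartheta_k=\begin{cases}1/20,&\alpha<d/2,\\ k^{-2},&\alpha=d/2,\\ 2^{-k(2\alpha-d)},&\alpha>d/2,\end{cases}\qquad z_{k,j}=\varepsilon\,\vartheta_k\,2^{k\alpha-(k-j)a}.$$
Let $q_{k,j}$ be the largest power of two not exceeding $\max\{1,z_{k,j}\}$. In all three cases,
$$\sum_{j=0}^k\frac{z_{k,j}}{(\vartheta_k2^{jd})^{1/2}}=\varepsilon\vartheta_k^{1/2}2^{k(\alpha-a)}\sum_{j=0}^k2^{j(a-d/2)}\le C_0\varepsilon,\tag{5.1}$$
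where $C_0=C_0(d,\alpha)$. Fix $\varepsilon$ by $C_0\varepsilon=c_0/4$, where $c_0\le1$ is the absolute constant in (5.6) below. Then $q_{k,0}=1$.

**Bits.** If a cell contains exactly three points, label it by the fractional part of the sum of their first coordinates. Otherwise label it $*$. The label differs from $*$ with probability $e^{-1}/6$, and is then uniform on $[0,1)$.

Since $\sum_k\vartheta_k\le1/20<e^{-1}/6$, there is a map from labels to $\{0,1\}^{\mathcal L}$ that sends $*$ to zero and produces independent Bernoulli$(\vartheta_k)$ coordinates. Applying it in every cell $b$ gives independent bits $\zeta^k_b$.

If one or two deterministic points are added to a cell, any label other than $*$ still involves a uniform point. Hence the law of the label is at most a constant multiple of its original law.

**Rounding.** Fix $k\in\mathcal L$. Put $T^k_b=\zeta^k_b$ for cells. For a cube $Q$ of level $1\le j\le k$, put
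$$T^k_Q=\Big\lfloor\frac{q_{k,j-1}}{q_{k,j}}\sum_{Q'\text{ child of }Q}T^k_{Q'}\Big\rfloor .$$
Let $S^k_Q=\sum_{b\subset Q}\zeta^k_b$. Switching one bit from $0$ to $1$ increases $T_Q^k$ by $0$ or $1$. In the second case the bit is *pivotal*, an event that depends only on the other bits. Our functional is
$$F=\mathcal P_s(\mathbb X_s\setminus\mathbb X')+\lambda\sum_{k\in\mathcal L}\ \sum_{Q\text{ of level }k}\Big(\vartheta_k^{-1/p}S^k_Q+2^{k\alpha/p}\,\big|T^k_Q-\mathbb ET^k_Q\big|\Big).\tag{5.2}$$

**Lemma 5.1.** *If $Q$ has level $j\le k$, then*
$$\operatorname{Var}(S^k_Q-q_{k,j}T^k_Q)\le(C_0\varepsilon)^2\operatorname{Var}S^k_Q,$$
*and each bit is pivotal for $T^k_Q$ with probability at most $4/z_{k,j}$.*

*Proof.* Drop the index $k$. The rounding error at a cube $Q''$ of level $i\ge1$ is $q_{i-1}\sum_{Q'}T_{Q'}-q_iT_{Q''}$, the sum being over its children. It is an integer in $[0,q_i-1]\subset[0,z_i]$, so its standard deviation is at most $z_i/2$.

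The variable $S_Q-q_jT_Q$ is the sum of all rounding errors inside $Q$, and errors at the same level are independent. Its standard deviation is therefore at most $\frac12\sum_{i\le j}z_i2^{(j-i)d/2}$. That of $S_Q$ is at least $\frac12(\vartheta2^{jd})^{1/2}$. Now (5.1) gives the first claim.

By the symmetry of the tree, all bits in $Q$ have the same pivotal probability $\pi$, and $\operatorname{Cov}(T_Q,\zeta_b)=\pi\operatorname{Var}\zeta_b$. Summing over $b$ gives
$$q_j\pi\operatorname{Var}S_Q=\operatorname{Cov}(q_jT_Q,S_Q)\le2\operatorname{Var}S_Q.$$
Finally, $q_j\ge z_j/2$. ∎

**Lemma 5.2.** *The functional (5.2) satisfies Assumptions 2.1 and 2.2 with a constant independent of $s$.*

*Proof.* For $x\notin\mathbb X'$ we have $D_xF\equiv1$. Let $x\in\mathbb X'$, let $Q_j$ be the cube of level $j$ containing $x$, and let $E_{k,j}$ be the event that adding $x$ changes $T^k_{Q_j}$. This requires the bit of the cell of $x$ to change and to be pivotal. These two events are independent, and the first has probability at most $C\vartheta_k$. Lemma 5.1 gives
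$$\mathbb P(E_{k,0})\le C\vartheta_k,\qquad\mathbb P(E_{k,j})\le C\,2^{-j\alpha}\,2^{-(k-j)(\alpha-a)}.\tag{5.3}$$
By the comparison of label laws above, the same bounds hold for $\mathcal P_s+\delta_y$.

Suppose that no $E_{k,j}$ with $k\in\mathcal L$ and $k>j$ occurs. Then adding $x$ leaves the absolute values in (5.2) with $k>j$ unchanged, for every configuration outside $Q_j$. The changes in all other terms are determined inside $Q_j$. So we may take $R_x=\sqrt d\,2^j$ for the first such $j\le L$. Either $|\mathcal L|=1$ or $a<\alpha$, and in both cases (5.3) gives $\mathbb P(R_x>\sqrt d\,2^j)\le C2^{-j\alpha}$.

Next,
$$|D_xF|\le\lambda\sum_{k\in\mathcal L}\vartheta_k^{-1/p}\mathbf 1_{E_{k,0}}+\lambda\sum_{k\in\mathcal L}2^{k\alpha/p}\mathbf 1_{E_{k,k}}.$$
Each sum has either one term or geometrically growing weights, so it is at most a constant times its largest term. By (5.3), $\mathbb E|D_xF|^p\le C\lambda^p|\mathcal L|=C$. The same argument applies to $D_xF^y$. ∎

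*Proof of Theorem 3.1.* From now on, $Q$ ranges over the cubes whose level $k$ lies in $\mathcal L$. Put
$$\hat S_Q=\frac{S_Q^k-\mathbb ES_Q^k}{(\operatorname{Var}S^k_Q)^{1/2}},\qquad\hat T_Q=\frac{q_{k,k}(T^k_Q-\mathbb ET^k_Q)}{(\operatorname{Var}S^k_Q)^{1/2}}.$$
Lemma 5.1 gives $\|\hat T_Q-\hat S_Q\|_2\le c_0/4$. Write $F-\mathbb EF=X+\sum_QY_Q$, where $X$ is the centered count outside $\mathbb X'$ plus $\sum_QX_Q$, and
$$X_Q=u_k\hat S_Q,\qquad Y_Q=v_k\big(|\hat T_Q|-\mathbb E|\hat T_Q|\big).$$
Since $\alpha<d$, we have $z_{k,k}\to\infty$ and $\vartheta_k2^{kd}\to\infty$, uniformly in $k\in\mathcal L$. Hence
$$u_k^2\asymp\lambda^2\vartheta_k^{1-2/p}2^{kd},\qquad v_k\asymp\lambda\vartheta_k^{-1/2}2^{k(d/2-\alpha+\alpha/p)}.$$

*Step 1: orders of magnitude.* Define
$$\Theta=s^{-3/2}\sum_Qu_k^2v_k\asymp s^{-1/2}\lambda^3\sum_{k\in\mathcal L}\vartheta_k^{1/2-2/p}2^{k(d/2-\alpha+\alpha/p)},$$
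$$\mathcal E=s^{-1/2}+s^{-1}\sum_Q(v_k+v_k^2).$$
For $\alpha\neq d/2$, the summands in the sum over $\mathcal L$ have order $2^{k(d/2-\beta)}$. For $\alpha=d/2$ there is an extra factor $L^{-(1-4/p)}$. Thus $\Theta$ has the order claimed in the theorem. In particular, $\Theta\to0$ and $\sqrt s\,\Theta\to\infty$.

If $\alpha>d/2$, then $v_k\le C2^{k\alpha/p}\le C2^{kd/6}$, and $k\ge3L/4$ gives $\mathcal E\le Cs^{-1/2}$. If $\alpha\le d/2$, then $v_L\le Cs^{1/2-\beta/d}\log s$, so $\mathcal E\le C(s^{-1/2}+s^{-2\beta/d}\log^2s)$. In all cases,
$$\mathcal E=o(\Theta).\tag{5.4}$$

The $Y_Q$ are independent, so $\operatorname{Var}\sum Y_Q\le Cs\mathcal E=o(s)$. Therefore $\sigma^2:=\operatorname{Var}F\sim\operatorname{Var}X\asymp s$, which gives Assumption 2.3.

Both $X$ and $X-X_Q$ have variance at least $s/2$. They are sums of independent centered variables whose third absolute moments total $O(s)$, because $\sum_k\vartheta_k^{1-3/p}\le C$. The classical Berry–Esseen theorem applies to them with error $O(s^{-1/2})$.

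*Step 2: an odd test function.* Let $f(y)=\int_0^ye^{-t^2/2}dt$. Its mean vanishes under every centered normal law, and integration by parts gives $|\mathbb Ef((F-\mathbb EF)/\sigma)|\le\sqrt{2\pi}\,\Delta(F)$. Likewise $\mathbb Ef(X/\sigma)=O(s^{-1/2})$. Taylor's formula yields
$$\mathbb Ef\Big(\frac{F-\mathbb EF}\sigma\Big)=\frac1\sigma\sum_Q\mathbb E\big[Y_Qf'(X/\sigma)\big]+O(\mathcal E).$$

Let $\rho=\operatorname{Var}(X-X_Q)/\sigma^2\le2$. Uniformly in $y$,
$$\mathbb Ef'\Big(\frac{X-X_Q}\sigma+y\Big)=(1+\rho)^{-1/2}e^{-y^2/(2+2\rho)}+O(s^{-1/2}).$$
As $X-X_Q$ is independent of $(X_Q,Y_Q)$, we obtain
$$-\mathbb E\big[Y_Qf'(X/\sigma)\big]=\frac{v_k}{\sqrt{1+\rho}}\operatorname{Cov}\big(|\hat T_Q|,1-e^{-\theta\hat S_Q^2}\big)+O(v_ks^{-1/2}),\tag{5.5}$$
where $\theta=u_k^2/((2+2\rho)\sigma^2)\le1$.

*Step 3: the covariance.* Both $y$ and $1-e^{-\theta y^2}$ increase on $[0,\infty)$. Expressing their covariance through an independent copy gives
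$$\operatorname{Cov}\big(|\hat S_Q|,1-e^{-\theta\hat S_Q^2}\big)\ge\mathbb P(|\hat S_Q|\le1)\,\mathbb P(|\hat S_Q|\ge2)\,(e^{-\theta}-e^{-4\theta})\ge c_0\theta.\tag{5.6}$$
For large $s$ the constant $c_0$ is absolute, by the central limit theorem for binomial variables.

Since $\mathbb E\hat S_Q^4\le4$ for large $s$, replacing $|\hat S_Q|$ by $|\hat T_Q|$ in the first argument changes this covariance by at most $(c_0/4)\theta\|\hat S_Q^2\|_2\le c_0\theta/2$. Summing (5.5) over $Q$ therefore gives $\sqrt{2\pi}\,\Delta(F)\ge c\Theta-C\mathcal E$. Now apply (5.4). ∎

### 5.2. Proof of Theorem 3.2

The classes decrease with $\alpha$, and $\alpha_c<d$, so we may assume $\alpha<d$. Put $\gamma=d/2-\beta$.

Let $\ell_0\ge1$ be the constant chosen in Lemma 5.4. We may assume $s^{1/d}\ge2\ell_0$. Divide $\mathbb X_s$ into half-open cubes $Q_i$ of side $\ell\in[\ell_0,2\ell_0)$, indexed by the *sites* $i\in\Lambda=\{0,\dots,2^L-1\}^d$. Distances between sites are taken in the maximum norm. We shall prove
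$$\Delta(F)\le Cs^{-1/2}\sum_{k=0}^L2^{k\gamma},\tag{5.7}$$
which implies the theorem.

The restrictions $\omega_i=\mathcal P_s|_{Q_i}$ are independent, and $\mathbb P(\omega_i=0)\ge c$. Let $\omega^i$ be $\omega$ with site $i$ emptied. Put
$$\nabla_iG=G(\omega)-G(\omega^i),\qquad E_SG=\mathbb E[G\mid\omega_j,\ j\in S],\qquad\Pi_S=I-E_{\Lambda\setminus S},$$
and write $\Pi_i$ for $\Pi_{\{i\}}$. We have $E_SE_{S'}=E_{S\cap S'}$, $\nabla_iE_S=\mathbf 1_{\{i\in S\}}E_S\nabla_i$ and $\Pi_i\nabla_i=\Pi_i$. Moreover,
$$\mathbb E[GV]=\mathbb E[(\nabla_iG)V]\quad\text{whenever }\Pi_iV=V.\tag{5.8}$$

For an integer $r\ge1$, let $A_i(r)$ be the event that $\nabla_iF$ can be changed by altering sites at distance greater than $r$ from $i$. These events decrease in $r$. Both $A_i(r)$ and $\mathbf 1_{A_i(r)^c}\nabla_iF$ depend only on sites within distance $r$ of $i$.

**Lemma 5.3.** *We have $\|\nabla_iF\|_p\le C$ and $\mathbb P(A_i(r))\le Cr^{-\alpha}$.*

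*Proof.* For $x\in Q_i$, obtain $\mathcal P^{[x]}$ from $\mathcal P_s$ by deleting the points of $Q_i$ whose first coordinate is at least $x_1$. Its law has density at most $e^{\ell^d}$ with respect to the law of $\mathcal P_s$. Almost surely,
$$\nabla_iF=\sum_{x\in\omega_i}D_xF(\mathcal P^{[x]}).$$
On $A_i(r)$, one of the pairs $(x,\mathcal P^{[x]})$ in this sum is not $r\ell$-stable. By the Mecke formula, this has probability at most $\ell^de^{\ell^d}H(r\ell)^{-\alpha}$.

For the moment bound, let $h_x=\min\{|D_xF(\mathcal P^{[x]})|,n\}$ and $V_t=\sum_{x\in\omega_i,\,x_1<t}h_x$. Adding $x$ to the process changes neither $h_x$ nor $V_{x_1}$. The Mecke formula gives
$$\mathbb EV_t^p=\int_{Q_i\cap\{x_1<t\}}\mathbb E\big[(V_{x_1}+h_x)^p-V_{x_1}^p\big]dx\le2^p\int_{Q_i\cap\{x_1<t\}}(\mathbb EV_{x_1}^p+C)\,dx.$$
Apply Gronwall's inequality and let $n\to\infty$. ∎

The next lemma extracts from $F$ an approximately Gaussian component with variance of order $s$.

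**Lemma 5.4.** *For a suitable constant $\ell_0$, there are centered variables $\xi_i=\xi_i(\omega_i)$ with $\|\xi_i\|_p\le C$ and $v:=\sum\mathbb E\xi_i^2\ge cs$, such that $F^*:=F-\sum\xi_i$ satisfies*
$$d_K(F,F^*+\sqrt v\,N)\le Cs^{-1/2}.$$
*Here $N$ is independent of $\omega$.*

*Proof.* Call $(x,\mu)\in Q_i\times\mathbf N(Q_i)$ an *inner move* if $D_xF(\mu+\nu)$ is the same for all $\nu\in\mathbf N(\mathbb X_s\setminus Q_i)$. Let $\mathcal I_i$ be the $\sigma$-field of Borel subsets of $\mathbf N(Q_i)$ whose indicators agree at $\mu$ and $\mu+\delta_x$ for every inner move. A Borel function is $\mathcal I_i$-measurable exactly when it has the same invariance.

By Lemma 5.3 and Fubini's theorem, there is a configuration $\nu_i$ outside $Q_i$ such that $h_i(\mu)=F(\mu+\nu_i)-F(\nu_i)$ satisfies $\|h_i(\omega_i)\|_p\le C$. Put $\xi_i=h_i-\mathbb E[h_i|\mathcal I_i]$, using an $\mathcal I_i$-measurable version. For every inner move and every $\nu$ outside $Q_i$,
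$$D_x\xi_i(\mu)=D_xF(\mu+\nu).\tag{5.9}$$
So, with the other coordinates fixed, $F^*$ is an $\mathcal I_i$-measurable function of $\omega_i$. It is therefore fixed by conditional expectation onto $\mathcal I_i$ in the $i$th coordinate. The product of these commuting projections is conditional expectation given $\mathcal I=\bigotimes_i\mathcal I_i$. Hence $F^*$ is almost surely $\mathcal I$-measurable.

To bound $v$ from below, for $x\in Q_i$ let $\mathcal B_x$ be the event that $(x,\omega_i)$ is not an inner move or that $\omega_i(Q_i)\ge n_0$. The move is inner when $R_x\le\sqrt{\ell_0}$ and $B_x(\sqrt{\ell_0})\subset Q_i$. Thus
$$\frac1s\int\mathbb P(\mathcal B_x)\,dx\le\frac{2d}{\sqrt{\ell_0}}+H\ell_0^{-\alpha/2}+\frac{(2\ell_0)^d}{n_0}.$$
By Hölder's inequality and Assumption 2.2, we can choose first $\ell_0$ and then the integer $n_0$, depending only on $d,\alpha,p,H$, so that $\int\mathbb E[(D_xF)^2\mathbf 1_{\mathcal B_x}]dx\le s/(2H)$. The Poincaré inequality, (5.9) and the Mecke formula now give
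$$\frac s{2H}\le\sum_i\int_{Q_i}\mathbb E\big[(D_x\xi_i)^2\mathbf 1_{\{\omega_i(Q_i)<n_0\}}\big]dx\le2(n_0+\ell^d)\,v.$$

Given $\mathcal I$, the $\xi_i$ are independent and centered. Their total conditional variance $V=\sum\mathbb E[\xi_i^2|\mathcal I_i]$ has mean $v$ and variance at most $\sum\mathbb E\xi_i^4\le Cs$. Apply the Berry–Esseen theorem conditionally on $\mathcal I$, and compare the normal laws with variances $V$ and $v$. This bounds the required distance by
$$\mathbb P(V<v/2)+Cv^{-3/2}\sum_i\mathbb E|\xi_i|^3+Cv^{-1}\mathbb E|V-v|\le Cs^{-1/2}.\qquad∎$$

Since $\mathbb P(\omega_i=0)\ge c$, we have $|\xi_i(0)|\le C$. Therefore $\|\nabla_iF^*\|_p\le C$. Also, $\mathbf 1_{A_i(r)^c}\nabla_iF^*$ still depends only on sites within distance $r$ of $i$.

**Lemma 5.5.** *Let $a_i(r)$ be either $\mathbf 1_{A_i(r)}$ or $E_{\Lambda\setminus\{i\}}\mathbf 1_{A_i(r)}$. For every $1\le q<\infty$ and every box $W\subset\Lambda$ with at most $r$ sites per side,*
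$$\Big\|\sum_{i\in W}a_i(r)\Big\|_q\le C_q\,r^{d-\alpha}.$$

*Proof.* We may assume $d/q<d-\alpha$. Let $m(r)$ be the supremum of the left side over such boxes. For an integer $b\ge2$, cut a box of side at most $br$ into a grid of at most $b^d$ boxes of side at most $r$. Sort these into $3^d$ classes by their grid position modulo $3$. Within a class, the sums of $a_i(r)$ over different boxes are independent. Since $a_i(br)\le a_i(r)$, Rosenthal's inequality gives
$$m(br)\le C_q\big(b^dr^{d-\alpha}+b^{d/q}m(r)\big),$$
with $C_q$ independent of $b$. Choose $b$ so that $C_qb^{d/q}\le b^{d-\alpha}/2$. Induction from $m(1)\le1$ proves the claim for powers of $b$. Monotonicity of $a_i(r)$ and a covering by $b^d$ boxes give it for all $r$. ∎

**Removing pairs of cubes.** A *cube of level $k$* now means a dyadic cube of $2^{kd}$ sites. Two cubes of the same level are *adjacent* if their grid positions differ by at most one in each coordinate. In particular, a cube is adjacent to itself.

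For $1\le k<L$, a *pair of level $k$* consists of two non-adjacent cubes of level $k$ with adjacent parents. A pair of level $0$ consists of two distinct sites with adjacent parents. There are at most $Cs2^{-kd}$ pairs of level $k$.

List all pairs $\{B,B'\}$ in order of decreasing level. Starting from $F^*$, apply the projections $I-\Pi_B\Pi_{B'}$ in this order. The next lemma shows that local moment bounds do not deteriorate along the way.

**Lemma 5.6.** *Let $\Psi$ be the product of these projections over an initial part of the list containing all pairs of level above $k$ and none of level below $k$. Let $P$ be a cube of level $k+1$ and $W$ the union of the cubes adjacent to it. Then*
$$\Psi\Pi_B=\Psi E_W\Pi_B\quad\text{for }B\subset P,\qquad\Psi E_W=\sum_Sc_SE_S,\qquad\sum_S|c_S|\le3^{6^d},$$
*where $S$ ranges over the unions of cubes of level $k$ in $W$. In particular, $\|\Pi_i\Psi F^*\|_p\le C$ for all $i$.*

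*Proof.* Use the Hoeffding decomposition $L^2=\bigoplus_{J\subset\Lambda}\mathcal H_J$. On $\mathcal H_J$, the operator $E_S$ is multiplication by $\mathbf 1_{\{J\subset S\}}$, and $\Pi_B$ is multiplication by $\mathbf 1_{\{J\cap B\ne\emptyset\}}$. So $\Psi$ removes exactly the sets $J$ that meet both members of a pair already used.

If $J$ meets two non-adjacent cubes of level $k+1$, their last non-adjacent ancestors form such a pair. A retained set that meets $P$ therefore lies in $W$. This proves the first identity.

Whether $J\subset W$ is retained depends only on the family $\mathcal J$ of cubes of level $k$ that it meets. The projection onto the sets with a given family is $E_{\cup\mathcal J}\prod_{B\in\mathcal J}\Pi_B$, which expands into $2^{|\mathcal J|}$ terms $\pm E_S$. Since $W$ contains at most $6^d$ cubes of level $k$, the representation follows. For the last assertion, take $B=\{i\}$ and use $\Pi_iF^*=\Pi_i\nabla_iF^*$. ∎

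Write $e_t(y)=\exp(\sqrt{-1}\,ty)$. Comparing $V$ with $E_{\Lambda\setminus\{i\}}V$ shows that
$$\|\Pi_ie_t(V)\|_p\le2|t|\,\|\Pi_iV\|_p.\tag{5.10}$$

**Lemma 5.7.** *Let $\{B,B'\}$ be a pair of level $k$ and put $r=2^k$. Let $G$ be the functional just before this pair is removed. Put $Y=\Pi_B\Pi_{B'}G$ and $G'=G-Y$. Then, for all real $t$,*
$$\mathbb E|Y|^3\le Cr^{d+\gamma},\qquad|\operatorname{Cov}(Y^2,e_t(G'))|\le C|t|r^{d+\gamma},\qquad|\mathbb E[Ye_t(G')]|\le Ct^2r^{d+\gamma}.$$

*Proof.* Since $\mathbb EY=0$, we may assume $t\ne0$. Set
$$w=r^{\alpha/p},\qquad\kappa=r^{d-\alpha},\qquad M=r^{(2\alpha-d)_+/p}.$$
Then $r^d=w^p\kappa$ and $1\le M\le w$. As $p>4$,
$$r^{d+\gamma}=w\kappa\,r^{d/2}M^{2-p/2}\ge w^3\kappa^{3/2}.\tag{5.11}$$

*Step 1: differences of $Y$.* Apply Lemma 5.6 with $P$ the parent of $B$. It shows that $Y=\Psi E_W\Pi_B\Pi_{B'}F^*$ depends only on the sites in $W$. Put $A_i=A_i(r/2)$ if $k\ge1$, and let $A_i$ be the sure event if $k=0$. Put $g_i=\mathbf 1_{A_i}\nabla_iF^*$.

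Every $i\in W$ is at distance greater than $r/2$ from at least one member of the pair, say $B'$. Then $\nabla_i\Pi_{B'}F^*=\Pi_{B'}g_i$. Lemma 5.6 therefore gives
$$|\nabla_iY|\le C\sum_SE_S|g_i|,\qquad|\nabla_i\nabla_jY|\le C\sum_SE_S|\nabla_i\nabla_jF^*|,\tag{5.12}$$
where the family of sets $S$ has bounded size and does not depend on $i$ or $j$.

Write $|g|_m=(\sum_{i\in W}|g_i|^m)^{1/m}$ and $Z=\sum_{i\in W}\mathbf 1_{A_i}$. Lemma 5.5 gives $\|Z\|_{12}\le C\kappa$. For $1\le m\le p$, Hölder's inequality gives $|g|_m\le|\nabla F^*|_p\,Z^{1/m-1/p}$. The first factor has $L^p$ norm at most $Cr^{d/p}=Cw\kappa^{1/p}$. Since $1/p+1/12<1/3$, a second use of Hölder's inequality, followed by (5.12) and Jensen's inequality, yields
$$\big\||g|_m\big\|_3+\big\||\nabla Y|_m\big\|_3\le Cw\kappa^{1/m},\qquad1\le m\le p.\tag{5.13}$$

*Step 2: the first two bounds.* Order the sites. The martingale differences of $Y$ are $(E_{\{j\le i\}}-E_{\{j<i\}})\nabla_iY$. The inequalities of Burkholder and Stein, with (5.13), give $\|Y\|_3\le Cw\kappa^{1/2}$. By (5.11), this proves the first bound.

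Let $b_i=E_{\{j\le i\}}\Pi_ie_t(G')$ be the martingale differences of $e_t(G')$. By (5.10) and Lemma 5.6, $\||b|_p\|_3\le C|t|w\kappa^{1/p}$. By (5.8), the covariance equals $\sum_{i\in W}\mathbb E[\nabla_i(Y^2)b_i]$. Also, $|\nabla_i(Y^2)|\le2|Y||\nabla_iY|+|\nabla_iY|^2$. With $p'=p/(p-1)$, the covariance is thus bounded in modulus by
$$\mathbb E\Big[\big(2|Y|\,|\nabla Y|_{p'}+|\nabla Y|_{2p'}^2\big)\,|b|_p\Big]\le C|t|w^3\kappa^{3/2}.$$
This proves the second bound.

*Step 3: factorization.* Write $G'=G_1+G_2$ with $G_2=\Pi_{B'}G'$. Then $G_1$ does not depend on the sites in $B'$. Because $\Pi_B\Pi_{B'}G'=0$, the variable $G_2$ does not depend on the sites in $B$. Since $Y=\Pi_B\Pi_{B'}Y$, it follows that
$$\mathbb E[Ye_t(G')]=t^2\,\mathbb E[YUU'],\qquad U=t^{-1}\Pi_Be_t(G_1),\quad U'=t^{-1}\Pi_{B'}e_t(G_2).$$

Reveal first all sites outside $B$, then those of $B$ one at a time. This writes $U=\sum_{i\in B}u_i$ as a sum of martingale differences. They do not depend on $B'$, and they satisfy $\Pi_iu_i=u_i$. By (5.10) and Lemma 5.6, $\|u_i\|_p\le C$. For $z\ge1$ put
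$$u_{i,z}=\Pi_i\big(u_i\mathbf 1_{\{|u_i|\le z\}}\big),\qquad U_z=\sum_{i\in B}u_{i,z}.$$
Then $|u_{i,z}|\le2z$, and $U_z\to U$ in $L^3$ as $z\to\infty$. Orthogonality of martingale differences gives
$$\|U_z\|_2\le Cr^{d/2},\qquad\|U-U_z\|_2\le Cr^{d/2}z^{1-p/2}.\tag{5.14}$$
If $V\in L^2$ does not depend on $B$, then (5.8) and (5.13) give
$$|\mathbb E[YU_zV]|=\Big|\sum_{i\in B}\mathbb E[(\nabla_iY)u_{i,z}V]\Big|\le Czw\kappa\|V\|_2.\tag{5.15}$$

Define $u'_{j,z}$ and $U'_z$ in the same way, with $B$ and $B'$ exchanged. Apply (5.14), (5.15) and their counterparts to the identity
$$U_{2z}U'_{2z}-U_zU'_z=U_{2z}(U'_{2z}-U'_z)+U'_z(U_{2z}-U_z).$$
The expectation of $Y$ times this expression has modulus at most $Cw\kappa r^{d/2}z^{2-p/2}$. Summing over $z=M,2M,4M,\dots$ and using (5.11), we get
$$|\mathbb E[YUU']-\mathbb E[YU_MU'_M]|\le Cr^{d+\gamma}.$$
If $\alpha\le d/2$, then $M=1$, and (5.14) and (5.15) bound the remaining term by $Cw\kappa r^{d/2}=Cr^{d+\gamma}$.

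*Step 4: the remaining term for $\alpha>d/2$.* Two applications of (5.8), followed by (5.12), give
$$|\mathbb E[YU_MU'_M]|\le CM^2\sum_{i\in B,\,j\in B'}\mathbb E|\nabla_i\nabla_jF^*|.$$
For these $i,j$, the second difference equals $\nabla_jg_i$ and vanishes off $A_j$. Hence
$$|\nabla_i\nabla_jF^*|\le\mathbf 1_{A_j}\big(|g_i(\omega)|+|g_i(\omega^j)|\big).$$
Put $a_j=E_{\Lambda\setminus\{j\}}\mathbf 1_{A_j}$. Neither $a_j$ nor $g_i(\omega^j)$ depends on $\omega_j$, so
$$\mathbb E\big[\mathbf 1_{A_j}|g_i(\omega^j)|\big]=\mathbb E\big[a_j|g_i|\ \big|\ \omega_j=0\big]\le C\,\mathbb E[a_j|g_i|].$$
By Lemma 5.5 and (5.13), the double sum is at most
$$C\,\big\||g|_1\big\|_2\,\Big\|\sum_{j\in B'}(\mathbf 1_{A_j}+a_j)\Big\|_2\le Cw\kappa^2.$$
Here $M^{p/2}=r^{d/2}/\kappa$, so $M^2w\kappa^2=r^{d+\gamma}$. This proves the third bound. ∎

*Proof of Theorem 3.2.* At each removal, $Y$ is centered and orthogonal to $G'$, so $\operatorname{Var}G=\operatorname{Var}G'+\mathbb EY^2$. Expand $e_t(Y)$ to second order and use $|e^{-x}-1+x|\le x^{3/2}$ for $x\ge0$. This gives
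$$\big|\mathbb Ee_t(G)-e^{-t^2\mathbb EY^2/2}\,\mathbb Ee_t(G')\big|\le|t|\,|\mathbb E[Ye_t(G')]|+\frac{t^2}2|\operatorname{Cov}(Y^2,e_t(G'))|+|t|^3\mathbb E|Y|^3.$$
By Lemma 5.7, the right side is at most $C|t|^32^{k(d+\gamma)}$.

After the last removal, only Hoeffding components with $|J|\le1$ remain. The functional is then $\mathbb EF+\sum_iE_{\{i\}}\Pi_iF^*$. Its summands are independent and centered, with bounded third moments. Its characteristic function is therefore within $Cs|t|^3$ of that of the normal law with the same mean and variance. Telescoping over all pairs gives
$$\big|\mathbb Ee_t(F^*-\mathbb EF)-e^{-t^2\operatorname{Var}F^*/2}\big|\le Cs|t|^3\sum_{k=0}^L2^{k\gamma}.$$

Because $F^*$ is $\mathcal I$-measurable and $\mathbb E[\xi_i|\mathcal I]=0$, we have $\operatorname{Var}F=\operatorname{Var}F^*+v$. Fourier inversion and $v\ge cs$ now give
$$d_K\big(F^*-\mathbb EF+\sqrt v\,N,\ \sqrt{\operatorname{Var}F}\,N\big)\le Cs\sum_{k=0}^L2^{k\gamma}\int_{\mathbb R}t^2e^{-vt^2/2}dt\le Cs^{-1/2}\sum_{k=0}^L2^{k\gamma}.$$
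Together with Lemma 5.4, this proves (5.7). ∎

## 6. Proofs for Section 4

### 6.1. Bounded Add-One Costs

*Proof of Corollary 4.1.* As $p\to\infty$, we have $\alpha_c\to d/2$, and $\beta\to\alpha$ when $\alpha<d/2$. Both upper bounds follow from Theorem 3.2 with $p$ large.

For the lower bound, use (5.2) with $\alpha<d/2$, $\mathcal L=\{L\}$ and $1/p=0$. Then $|D_xF|\le2$ on every configuration. The tail bound of Lemma 5.2 and Steps 1–3 of Section 5.1 apply unchanged, with $\Theta\asymp s^{-\alpha/d}$. ∎

### 6.2. The Flexible Add-One Cost

*Proof of Proposition 4.1.* The hypothesis allows us to choose $\alpha'$ with $\alpha<\alpha'<d/2+3\alpha/p$. For a large integer $\rho$, let $m=\rho^d$ and $h=\lceil m+\sqrt{2\alpha'm\log\rho}\,\rceil$. Let $\Gamma$ be Poisson with mean $m$. By Cramér's moderate deviation theorem [Pe, Chapter VIII], both $\mathbb P(\Gamma\ge h-1)$ and $\mathbb P(\Gamma\ge h+\sqrt m)$ equal $\rho^{-\alpha'+o(1)}$.

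Take $s=(2\rho n)^d$ with $n$ an integer. Divide $\mathbb X'=[0,\rho n)^d$ into cubes $Q$ of side $\rho$, and put
$$F=\mathcal P_s(\mathbb X_s\setminus\mathbb X')+\rho^{\alpha/p}\sum_Q(\mathcal P_s(Q)-h)_+.$$
For $x\in Q$, the variables $D_xF$, $D_xF^y$ and $D_xF(B_x(r))$ lie in $[0,\rho^{\alpha/p}]$ and vanish unless $\mathcal P_s(Q)\ge h-1$. The first and third agree when $r\ge\sqrt d\,\rho$. Thus (4.1) and Assumptions 2.2 and 2.3 hold with $H$ independent of $\rho$ and $n$.

Let $G=\rho^{\alpha/p}(\Gamma-h)_+$. By Hölder's inequality, its third cumulant is at least
$$(1-3\mathbb P(G>0))\,\mathbb EG^3\ge\rho^{3\alpha/p+3d/2-\alpha'+o(1)}.$$
The variable $F$ is distributed as a sum of $n^d$ independent copies of $G+\Gamma'$, where $\Gamma'$ is an independent Poisson variable with mean $(2^d-1)m$. The third cumulant $\kappa_3$ of this summand obeys the same lower bound. Its variance $\tau^2$ is at most $C\rho^d$, by the Poincaré inequality.

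Esseen's theorem for i.i.d. sums [Es] gives $\liminf_nn^{d/2}\Delta(F)\ge|\kappa_3|/(6\sqrt{2\pi}\,\tau^3)$. Hence
$$\liminf_{n\to\infty}\sqrt s\,\Delta(F)\ge\rho^{d/2+3\alpha/p-\alpha'+o(1)},$$
which tends to infinity with $\rho$. ∎
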